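# On the Capacity of Compressive Sensing Channels When the Transmitter Knows the Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded transmission through a large random sensing matrix that is known at both ends. The transmitter chooses a pattern of letters, and each letter determines the distribution of one input component. The law of the pattern may depend on the matrix in any way. We give a single-letter criterion for when this freedom increases the capacity per component. For Gaussian matrices and all but countably many sampling rates, it does so if and only if the optimal estimator in the effective scalar channel is biased given the letter. For symmetric amplitudes there is no gain, at any sampling rate and for any i.i.d. matrix of finite variance. This gives the asymptotic capacity of the Bernoulli–Gaussian channel with a fixed, public matrix. It also proves a conjecture of Huleihel, Merhav and Shamai on memoryless sparsity patterns, even with transmitter knowledge of the matrix. In contrast, control of the signs alone always gives a gain, and the capacity with binary inputs strictly exceeds Tanaka's formula.

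**Index Terms:** Compressed sensing, channel state information at the transmitter, index modulation, cavity method, concentration of measure.

## I. Introduction

Compressed sensing [2], [3] acquires a sparse vector $X\in\mathbb R^n$ through $k$ noisy linear measurements, $Y=HX+W$. When $H$ and $X$ have i.i.d. entries and $k/n$ converges, the mutual information per component has a single-letter limit. This limit was predicted by the replica method [4]–[6]. Korada and Macris [7] proved one inequality for binary inputs, and the full formula is now a theorem [8]–[10].

Peleg and Shamai [11] and Huleihel, Merhav and Shamai [1] treated this model as a communication channel. In [1], the transmitter selects the sparsity pattern and the nonzero amplitudes are i.i.d. Gaussian. That paper shows memoryless patterns to be optimal within a parametric family, and conjectures that they are optimal among all pattern laws. The matrix is hidden from the transmitter throughout. The symmetry argument behind the conjecture needs this assumption, and [1, Sec. IV-A] cautions that the optimality may fail without it.

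A sensing matrix, however, is usually fixed and public. The capacity is then a maximum over all laws on exponentially many patterns, and no symmetry is available. Under a power constraint alone, water-filling solves the problem [12]. For sparse or discrete inputs we know of no corresponding result. Capacity studies of spatial modulation [13] and of one-bit transceivers [14] use inputs that do not depend on the matrix.

Two earlier works come closest to our question. Korada and Macris [7, eqs. (17), (18)] considered whether, for binary inputs, the maximum over input laws can be exchanged with the average over the matrix. They could justify the exchange only for small families of laws. Chen, Goldsmith and Eldar [15] controlled a log-determinant simultaneously for all supports. That quantity is the information carried by the amplitudes when the pattern is given, so it leaves out the information carried by the pattern.

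The main goal of this paper is to determine when knowledge of the matrix increases capacity. The answer depends on one property of the scalar channel in the replica formula: whether the estimation error has zero mean given the transmitted letter. We make no assumption on the number of replica fixed points, so the results include the regime in which message passing is suboptimal.

The proofs use the cavity method [16], regularization by weak side information [7], [17], Wasserstein continuity of entropy [18], and the Lindeberg principle [19], [20]. The central step is a decorrelation estimate for two transmissions that share a pattern and a matrix. It yields a tail bound strong enough for a union bound over all patterns. The general idea that decorrelation improves concentration comes from spin glass theory [21], [22].

Section II formulates the problem, and Section III states the main results. Section IV applies them to channel coding, and Section V to the multiple access and wiretap channels. Section VI concludes. The main proofs are in the appendices.

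## II. Model and Problem Formulation

Logarithms are natural. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\mathcal H$ for entropy, and $\mathsf h$ for differential entropy.

Let $\mathcal A$ be a finite alphabet. For each $a\in\mathcal A$, let $\mu_a$ be a law on $\mathbb R$ with a finite fourth moment, and put $\sigma^2=\max_a\int x^2d\mu_a$. Given a *pattern* $S=s\in\mathcal A^n$, the components $X_i\sim\mu_{s_i}$ are independent. The receiver knows $H$ and observes

$$Y=HX+W,\qquad W\sim\mathcal N(0,\mathrm{Id}_k).\tag{1}$$

The entries of $\sqrt nH$ are i.i.d., with a fixed law of zero mean and unit variance, and $k/n\to q\in(0,\infty)$. We write $G$ in place of $H$ when this law is Gaussian.

The model of [1], with the unsampled rows deleted, is the *Bernoulli–Gaussian* case: $\mathcal A=\{0,1\}$, $\mu_0=\delta_0$ and $\mu_1=\mathcal N(0,\sigma^2)$. A finite constellation is the case $\mathcal A\subset\mathbb R$, $\mu_a=\delta_a$.

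For a fixed matrix and a law $P$ of the pattern, define

$$I(P,H)=I(X;Y),\qquad J(P,H)=I(S;Y)=I(P,H)-\sum_sP(s)I(\delta_s,H).\tag{2}$$

The first rate is relevant when the amplitudes also carry information. The second is relevant when they act as fading.

Let $\pi_s$ denote the type of $s$. Fix a law $\pi$ on $\mathcal A$, and let $T_n\subset\mathcal A^n$ be type classes whose types tend to $\pi$. We compare

$$C_n=\frac1n\,\mathbb E\max_{P\text{ on }T_n}J(P,G),\qquad C_n^0=\frac1n\max_{P\text{ on }T_n}\mathbb EJ(P,G).\tag{3}$$

Here $C_n^0$ is the ergodic capacity per component when only the receiver knows the matrix. The maximum inside $C_n$ is the Shannon capacity of a fixed matrix known at both ends. By Lemma 1 and Gaussian concentration, its fluctuations are $O(1)$. Thus

$$\Gamma_n=C_n-C_n^0\ge0$$

is the gain per component from knowing the matrix.

## III. Mutual Information Rates

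Let $S_0\sim\pi$, let $X_0\sim\mu_{S_0}$, and let $Z_0$ be an independent standard normal variable. Denote the law of $X_0$ by $\mu$. For $\eta>0$, set

$$i(\eta)=I(X_0;\sqrt\eta X_0+Z_0),\qquad e_0(\eta)=X_0-\mathbb E[X_0\mid\sqrt\eta X_0+Z_0],$$

and $\operatorname{mmse}(\eta)=\mathbb E\,e_0(\eta)^2$. With $\varphi(x)=x-1-\log x$, define

$$\Psi(\pi)=\min_{\eta>0}\Big\{i(\eta)+\frac q2\varphi(\eta/q)\Big\}.\tag{4}$$

We use the following known result.

**Claim 1 (replica formula [10, Theorem 1]; see also [8], [9]).** For i.i.d. patterns, $n^{-1}\mathbb EI(\pi^n,G)\to\Psi(\pi)$.

For the linear channel, the limit in [10] reads $\inf_{m\ge0}\sup_{\eta\ge0}\{i(\eta)-\eta m/2+\frac q2\log(1+m)\}$. It equals (4) because $i$ is concave and $\frac q2\log(1+m)=\min_\eta\{\eta m/2+\frac q2\varphi(\eta/q)\}$.

These two forms show that $\Psi$ is concave in $\pi$ and in $q$. By the I-MMSE relation [23], every minimizer in (4) solves

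$$\eta\,(1+\operatorname{mmse}(\eta))=q.\tag{5}$$

Wherever $\partial\Psi/\partial q$ exists, it equals $\frac12\log(q/\eta)$ for every minimizer $\eta$. The minimizer is therefore unique for all but countably many $q$.

If the minimizer $\eta^*$ is unique, let $\Lambda=\{\eta^*\}$. Otherwise, let $\Lambda$ be the set of all solutions of (5). In both cases $\Lambda$ is a compact subset of $(0,q]$. Define the *bias* by

$$\beta_\eta(a)=\mathbb E[e_0(\eta)\mid S_0=a],\qquad b(\eta)=\Big(\sum_a\pi(a)\beta_\eta(a)^2\Big)^{1/2}.\tag{6}$$

These functions and $\operatorname{mmse}$ are continuous in $\eta$, since $e_0(\eta)$ is almost surely continuous and bounded in $L^4$. Let $b_-$ and $b_+$ be the minimum and maximum of $b$ on $\Lambda$.

**Theorem 1 (when knowledge of the matrix helps).**

(a) With $\tau=2(1+\sigma^2)\mathcal H(\pi)\,b_+^2$,
$$\limsup_{n\to\infty}\Gamma_n\le\sqrt{q\tau}+\tau/2 .$$

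(b) If $b_->0$, then $\liminf_{n\to\infty}\Gamma_n>0$.

In particular, whenever the minimizer in (4) is unique,
$$\Gamma_n\to0\quad\Longleftrightarrow\quad\mathbb E[e_0(\eta^*)\mid S_0]=0 .$$
The same statements hold with $I$ in place of $J$ in (3).

*Proof:* See Appendices A–D. ∎

If every $\mu_a$ is symmetric about zero, the bias vanishes for all $\eta$, because $e_0(\eta)$ is an odd function of $(X_0,Z_0)$. In this case we can drop both the Gaussian assumption and the restriction to one type.

**Theorem 2 (symmetric amplitudes).** Suppose that every $\mu_a$ is symmetric about zero. For every $q>0$ and every law of the matrix entries allowed in Section II,

$$\mathbb E\,\sup_P\Big[\frac1nI(P,H)-\sum_sP(s)\Psi(\pi_s)\Big]^+\to0,\tag{7}$$

where the supremum is over all laws on $\mathcal A^n$. Moreover, $n^{-1}I(\pi^n,H)\to\Psi(\pi)$ in $L^1$ for every $\pi$.

*Proof:* See Appendix E. ∎

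The role of the bias can be explained as follows. A transmitter that searches through $e^{O(n)}$ patterns can find some for which the matrix looks like a typical one plus a perturbation of bounded Frobenius norm. Such a perturbation can raise the information by order $n$ only if the estimation error has a large component in a direction fixed by the pattern and the matrix. A nonzero bias supplies such a direction, namely $(\beta_\eta(s_i))_{i\le n}$. Lemma 3 shows that no such direction exists when the bias is zero.

## IV. Channel Coding

For the Bernoulli–Gaussian model, put

$$\mathcal I_1(p)=\Psi(1-p,p),\qquad\mathcal I_2(p)=\min_{\eta>0}\Big\{\frac p2\log(1+\eta\sigma^2)+\frac q2\varphi(\eta/q)\Big\}.$$

These are the two rates of [1], normalized for real signals. The second is the Verdú–Shamai formula [24]. Let $\mathscr P_n(p)$ be the set of all pattern laws with $\mathbb E\sum_iS_i=pn$.

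### A. Controlled sparsity pattern

**Theorem 3 (memoryless patterns are optimal).** For all $p$, $q$ and $\sigma^2$,

$$\frac1n\max_{P\in\mathscr P_n(p)}I(P,H)\to\mathcal I_1(p)\quad\text{in }L^1,$$

and the i.i.d. pattern attains the limit.

*Proof:* Apply Theorem 2 and the concavity of $\Psi$. ∎

Since $\mathcal I_1$ is continuous, the sparsity constraint may also be imposed only in the limit. Restricting to laws that do not depend on $H$ gives the conjecture of [1]. That restricted statement could also be deduced from Claim 1 by symmetrization. The substance of Theorem 3 is that the maximum is taken after $H$ is seen.

### B. Information carried by the pattern

Here the amplitudes are fading coefficients known to neither end.

**Theorem 4 (capacity with a known matrix).** The normalized capacity $n^{-1}\max_{P\in\mathscr P_n(p)}J(P,H)$ converges in $L^1$ to the upper concave envelope of $\mathcal I_1-\mathcal I_2$ on $[0,1]$, evaluated at $p$.

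*Proof:* Let $p_s$ be the fraction of ones in $s$. Appendix E shows that

$$\mathbb E\max_s\big|n^{-1}I(\delta_s,H)-\mathcal I_2(p_s)\big|\to0.\tag{8}$$

By (2), (7) and (8), $n^{-1}J(P,H)$ is at most $\sum_sP(s)(\mathcal I_1-\mathcal I_2)(p_s)$, up to an error that vanishes in $L^1$ uniformly in $P$. This is the converse.

The envelope at $p$ is a convex combination of at most two values of $\mathcal I_1-\mathcal I_2$. Since $J(\cdot,H)$ is concave, the corresponding mixture of two i.i.d. laws attains it. ∎

### C. Controlled signs or amplitudes

**Theorem 5 (strict gain).** For every $q>0$ and $0<p\le1$, we have $\liminf\Gamma_n>0$ in each of the following cases.

1. *Controlled signs:* $\mathcal A=\{0,+,-\}$, $\pi=(1-p,p/2,p/2)$, $\mu_0=\delta_0$, and $\mu_\pm$ is the law of $\pm|U|$ for $U\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.
2. *Finite constellation:* $\mu_a=\delta_a$, and $\pi$ is not a point mass.
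3. *Unknown sparsity pattern:* $\mathcal A\subset\mathbb R$, $\mu_a=(1-p)\delta_0+p\delta_a$, and $\pi$ has zero mean and is not a point mass.

*Proof:* By Theorem 1(b), it suffices to find a function of $S_0$ that is correlated with $e_0(\eta)$ for every $\eta$.

In cases 1 and 2, take $\chi(X_0)$, with $\chi(x)=\operatorname{sign}x$ and $\chi(x)=x$ respectively. If $X_0'$ is a conditionally independent posterior sample, then

$$\mathbb E[\chi(X_0)e_0(\eta)]=\tfrac12\mathbb E[(\chi(X_0)-\chi(X_0'))(X_0-X_0')]>0,$$

because the posterior and the prior have the same null sets.

In case 3, $S_0$ is independent of $e_0(\eta)$ given that the component is switched off, and $S_0=X_0$ otherwise. Hence $\mathbb E[S_0e_0(\eta)]=\mathbb E[X_0e_0(\eta)]=\operatorname{mmse}(\eta)>0$. ∎

In case 1, $X_0$ is still Bernoulli–Gaussian. So adapting the support to the matrix cannot raise $I(X;Y)/n$ above $\mathcal I_1(p)$, whereas adapting the signs as well always does.

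## V. The Multiple Access and Wiretap Channels

Suppose that the $n$ letters are chosen by $n$ users who know $G$ but do not cooperate. Up to time sharing, they are restricted to product laws.

**Theorem 6 (no gain without cooperation).** For arbitrary laws $\mu_a$,
$$\mathbb E\sup_{P\text{ product}}|J(P,G)-\mathbb EJ(P,G)|=o(n).$$

*Proof:* Round each marginal to a grid of mesh $\alpha$. By (A.3), this changes $I(P,G)$ by $O(\sqrt\alpha\,n\|G\|)$. Apply (A.4) to the $e^{O(n)}$ rounded laws and to the laws $\delta_s$, and let $\alpha\to0$. ∎

For binary inputs and Gaussian matrices, this decides whether the exchange of maximum and expectation in [7] is asymptotically valid. It is valid over product laws. Over all joint laws it fails at every load and every SNR, since by Theorem 5 the capacity exceeds Tanaka's formula by order $n$.

Next consider a wiretap channel with inputs in $T_n$ and independent public Gaussian matrices $G_1,G_2$ of equal size. The secrecy rate $J(P,G_1)-J(P,G_2)$ is achievable [25]. Choosing $P$ to maximize the first term gives a mean secrecy rate of at least $n\Gamma_n$. Thus, when $b_->0$, the secrecy capacity is of order $n$ even though the eavesdropper is as strong as the legitimate receiver.

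## VI. Conclusions

We have characterized when knowledge of a large random matrix is useful to the transmitter, and have found the capacity of the Bernoulli–Gaussian channel with a known matrix. Several questions remain open. We do not determine the value of the gain when it is positive. At the countably many rates where (4) has several minimizers, we do not decide the case $b_-=0<b_+$. Finally, Theorem 2 gives only an upper bound on information, so it does not settle whether pattern control with symmetric amplitudes improves secrecy, as [1] anticipates.

## Appendix A. Continuity and Concentration

**Lemma 1 (continuity).** Let $U,U'\in\mathbb R^k$ be jointly distributed, square integrable, and independent of $W$. Then

$$|\mathsf h(U+W)-\mathsf h(U'+W)|\le\big(k\,\mathbb E|U-U'|^2\big)^{1/2}.\tag{A.1}$$

For every $P$ and all matrices $H,H'$,

$$|I(P,H)-I(P,H')|\le\sigma\sqrt n\,\|H-H'\|_F.\tag{A.2}$$

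*Proof:* By the $L^2$-continuity of the smoothed entropy [18], we may assume that the vectors are bounded. Put $U_\theta=U+\theta(U'-U)$ and $\rho=\mathbb E[W\mid U_\theta+W]$. Since $\rho$ is minus the score of $U_\theta+W$,

$$\frac d{d\theta}\mathsf h(U_\theta+W)=\mathbb E[(U'-U)\cdot\rho].$$

Also $\mathbb E\rho\rho^T\preceq\mathrm{Id}$, so Cauchy–Schwarz gives (A.1). For (A.2), write $U'-U=\sum_iX_i\Delta_i$, where the $\Delta_i$ are the columns of $H'-H$. Then use $|\mathbb E[X_i\,\Delta_i\cdot\rho]|\le\sigma|\Delta_i|$. ∎

We record four consequences.

First, the minimum in (4) is attained at some $\eta\le q$. By (A.1), $\Psi$ is therefore $\sqrt q$-Lipschitz in $\mu$ for the quadratic Wasserstein distance. In particular, it is continuous in $\pi$.

Second, suppose that $P$ and $P'$ can be coupled with mean Hamming distance at most $\alpha n$. Using the same amplitudes wherever the patterns agree, we get

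$$|I(P,H)-I(P',H)|\le2\sigma\|H\|\sqrt{\alpha kn}.\tag{A.3}$$

We will use the standard fact that all moments of $\|H\|$ stay bounded when the entries of $\sqrt nH$ are Gaussian or bounded.

Third, by (A.2) and Gaussian concentration [26], $I(P,G)$ is sub-Gaussian with variance parameter $\sigma^2$. For any deterministic family of $e^{O(n)}$ laws, it follows that

$$\mathbb E\max_P|I(P,G)-\mathbb EI(P,G)|=O(\sqrt n).\tag{A.4}$$

Fourth, $\mathbb EI(\delta_s,G)$ is constant on $T_n$. By (A.4), replacing $J$ by $I$ in (3) therefore changes $\Gamma_n$ by $o(1)$. The function $P\mapsto\mathbb EI(P,G)$ is concave and permutation invariant, so the uniform law maximizes it on $T_n$. That law can be coupled with $\pi^n$ at mean Hamming distance $o(n)$. Claim 1 and (A.3) now give

$$\Gamma_n=\frac1n\mathbb E\max_{P\text{ on }T_n}I(P,G)-\Psi(\pi)+o(1).\tag{A.5}$$

The next lemma is the invariance principle for maxima of [19].

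**Lemma 2 (invariance).** Let $\{f_s\}$ be a family of $e^{O(n)}$ functions of a $k\times n$ matrix. Suppose that their first three derivatives in any single entry are uniformly bounded. If the entries of $\sqrt nH$ are bounded, then
$$\mathbb E\max_sf_s(H)-\mathbb E\max_sf_s(G)=o(n).$$

*Proof:* For $\theta\ge1$, the function $\theta^{-1}\log\sum_se^{\theta f_s}$ is within $O(n/\theta)$ of the maximum. Its third derivative in any entry is $O(\theta^2)$. Replacing the entries one at a time changes its mean by $O(kn\,\theta^2n^{-3/2})$. Take $\theta=n^{1/6}$. ∎

## Appendix B. Two Transmissions of the Same Pattern

Let $S\sim\pi^n$ be independent of $G$. Fix $\varepsilon\in[0,1]$ and a sequence of integers $t=o(n)$, where $t=0$ is allowed.

An *ordinary row* has i.i.d. $\mathcal N(0,1/n)$ entries. A *tilted row* $h$ is an ordinary row plus the vector $(\sqrt\varepsilon\,\xi_{S_i}/n)_{i\le n}$, where $(\xi_a)_{a\in\mathcal A}$ are fresh independent standard normal variables. Given $S$, a tilted row is centered Gaussian, and for $v\in\mathbb R^n$,

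$$\mathbb E[(h\cdot v)^2\mid S]=\frac{|v|^2}n+\varepsilon\sum_a\Big(\frac1n\sum_{i:S_i=a}v_i\Big)^2\le\frac{2|v|^2}n.\tag{B.1}$$

Its conditional divergence from an ordinary row is

$$\tfrac12\sum_a\varphi\big(1+\varepsilon\pi_S(a)\big)\le\varepsilon^2/4.\tag{B.2}$$

We give the receiver side information $V$, which consists of:

- $t$ tilted rows $h$, together with their measurements $h\cdot X+w$;
- an independent $\lambda$, uniform on $[0,n^{-1/2}]$, and the vector $Z=\sqrt\lambda X+N$.

All noises are independent and standard normal. By (B.1) and (B.2), $I(X;V)=O(t+\sqrt n)=o(n)$.

Let $\mathcal D=(G,Y,V)$, and define

$$e=X-\mathbb E[X\mid\mathcal D],\qquad\rho=\mathbb E[W\mid\mathcal D]=W+Ge.$$

Take two copies of $(X,W,V)$, indexed by $j=1,2$, that are conditionally independent given $(S,G)$. Each copy is estimated from its own data $\mathcal D^j$. Put

$$m_j=\frac{|e^j|^2}n,\quad c=\frac{e^1\cdot e^2}n,\quad\eta_j=\frac{|\rho^j|^2}n,\quad\kappa=\frac{\rho^1\cdot\rho^2}n,\quad u_a=\frac1n\sum_{i:S_i=a}e_i^1.\tag{B.3}$$

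We drop the index $j$ when only one copy is involved. The notation $A\approx B$ means that $A-B\to0$ in probability.

**Lemma 3 (cavity relations).**

(i) $\operatorname{dist}(\eta_j,\Lambda)\approx0$, $\ m_j\approx\operatorname{mmse}(\eta_j)$, and $u_a\approx\pi(a)\beta_{\eta_1}(a)$.

(ii) $(|c|-c_0)^+\approx0$, where $c_0=(1+\sigma^2)b_+^2$.

(iii) Let $y=h\cdot X+w$ be one more ordinary measurement, and put $z=w+h\cdot e$. Its predictive density satisfies
$$-\log p(y\mid h,\mathcal D)\approx\frac{z^2}{2(1+m)}+\frac12\log\big(2\pi(1+m)\big).$$

*Proof:* Let $\langle\cdot\rangle$ denote the average over independent posterior samples $x$, and put $r=Y-Gx$. Under $\mathbb E\langle\cdot\rangle$, the triple $(x,r,\mathcal D)$ has the law of $(X,W,\mathcal D)$. The coordinates of $e$ and $\rho$ have bounded fourth moments. This justifies passing from $\approx$ to expectations below.

**Step 0: preliminaries.** Let $\Sigma$ be the posterior covariance of $X$. At fixed $\lambda$, the Gaussian channel identity $\frac d{d\lambda}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$ holds [27]. Averaging over $\lambda$ gives

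$$\mathbb E\|\Sigma\|_F^2\le\sigma^2n^{3/2}.\tag{B.4}$$

The posterior covariance of $r$ is $G\Sigma G^T$, so it too has Frobenius norm $o_P(n)$.

Let $v$ stand for $x$ or $r$. Put $\tilde v=v-\langle v\rangle$ and $\nu=\langle|\tilde v|^2\rangle/n$. The covariance bound gives $\tilde v\cdot\tilde v'/n\approx0$ for two samples, and also $\langle v\rangle\cdot\tilde v/n\approx0$. Since $|v|^2/n$ converges in $L^1$ to a constant, it follows that $|\tilde v|^2/n\approx\nu$.

Let $h$ be an independent vector with i.i.d. $\mathcal N(0,1/n)$ entries. For real or imaginary $\theta$,

$$\mathbb E_h\big|\langle e^{\theta h\cdot\tilde v}\rangle-e^{\theta^2\nu/2}\big|^2=\Big\langle e^{(\theta^2|\tilde v|^2+\theta^2|\tilde v'|^2+2|\theta|^2\tilde v\cdot\tilde v')/2n}-2e^{\theta^2(|\tilde v|^2/n+\nu)/2}+e^{\theta^2\nu}\Big\rangle.$$

For imaginary $\theta$, the exponentials on the right are at most one. For $v=r$, they are uniformly integrable for real $\theta$ as well, since $r$ is standard normal. In both cases,

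$$\langle e^{\theta h\cdot\tilde v}\rangle-e^{\theta^2\nu/2}\to0\quad\text{in }L^2.\tag{B.5}$$

Finally, for any weight $\omega\ge0$ and any $K>0$,

$$|\langle\tilde x\omega\rangle|\le K\|\Sigma\|^{1/2}+\langle|\tilde x|^2\omega\rangle^{1/2}\langle\omega1_{\omega>K}\rangle^{1/2}.\tag{B.6}$$

Reweighting by $\omega$ therefore moves the posterior mean by $o_P(\sqrt n)$ under three conditions: $\omega$ is uniformly integrable under $\mathbb E\langle\cdot\rangle$, $1/\langle\omega\rangle$ is tight, and the reweighted measure has second moment $O_P(n)$. The last condition always holds below, because the reweighted measure is again a posterior.

All of Step 0 also applies after a row or a column has been deleted.

**Step 1: rows.** Let $\mathsf n_\nu$ be the $\mathcal N(0,\nu)$ density. For the measurement in (iii), $y-h\cdot x=z-h\cdot\tilde x$. Hence

$$p(y\mid h,\mathcal D)=\langle\mathsf n_1(z-h\cdot\tilde x)\rangle,\qquad\mathbb E[w\mid\mathcal D,h,y]=-\frac{\langle\mathsf n_1'(z-h\cdot\tilde x)\rangle}{\langle\mathsf n_1(z-h\cdot\tilde x)\rangle}.$$

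Given $\mathcal D$, the error $e$ has the law of $\tilde x$, so $\nu\approx m$. Fourier inversion and (B.5) give

$$p(y\mid h,\mathcal D)\approx\mathsf n_{1+m}(z),\qquad\mathbb E[w\mid\mathcal D,h,y]\approx\frac z{1+m}.\tag{B.7}$$

Since $z$ and $m$ are tight, this proves (iii). The new row reweights the posterior by a bounded function. By (B.6) and $\rho=W+Ge$, it changes each statistic in (B.3) by $o_P(1)$.

Apply this to the last row of $G$, and mark with $\circ$ the statistics computed without it. Condition on the signals and on the data without that row. Then $(z^1,z^2)$ is centered Gaussian, with variances $1+m_j^\circ$ and covariance $c^\circ$. Let

$$\Phi(x)=\max(-1,\min(x,1)),\qquad\Xi=\kappa-\frac{qc}{(1+m_1)(1+m_2)}.$$

By exchangeability of the rows and (B.7),

$$\mathbb E[\Phi(\Xi)\kappa]=\frac kn\mathbb E[\Phi(\Xi)\rho_k^1\rho_k^2]=q\,\mathbb E\Big[\frac{\Phi(\Xi^\circ)\,c^\circ}{(1+m_1^\circ)(1+m_2^\circ)}\Big]+o(1).$$

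Removing the marks costs $o(1)$. Thus $\mathbb E[\Phi(\Xi)\Xi]\to0$, which gives $\Xi\approx0$. The same argument applies with $(\rho_k^j)^2$ in place of $\rho_k^1\rho_k^2$. We obtain

$$\eta_j\approx\frac q{1+m_j},\qquad\frac\kappa{\sqrt{\eta_1\eta_2}}\approx\frac c{\sqrt{(1+m_1)(1+m_2)}}.\tag{B.8}$$

**Step 2: columns.** We first remove the dependence of $V$ on $(S_n,X_n)$. Leave the last entry of each tilted row untilted, and omit $X_n$ from the measurements in $V$. The divergence between the old and new joint laws is $O(t/n+n^{-1/2})$. The two models can therefore be coupled to agree with probability $1-o(1)$, and their posteriors are $o_P(1)$ apart in total variation.

For any two laws, the squared distance between their means is at most twice their total variation distance times the sum of their second moments. So the modification changes $e_n^j$ and the statistics (B.3) by $o_P(1)$.

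Let $g$ be the last column of $G$. In this step, $\langle\cdot\rangle$ and $\circ$ refer to the system with $n-1$ unknowns that observes $Y-gX_n$ and the modified $V$. Let $\mathcal F$ be generated by both copies of that system, including its signals and pattern. Then $(g,S_n,X_n^1,X_n^2)$ is independent of $\mathcal F$.

The full posterior is obtained from $\langle\cdot\rangle\otimes\mu(dx_n)$ by the weight $\exp(-\theta\,g\cdot r-\theta^2|g|^2/2)$, where $\theta=X_n-x_n$. Apply (B.5) with $v=r$, using $|g|^2\approx q$ and $\nu\approx q-\eta^\circ$. For each fixed $\theta$,

$$\big\langle e^{-\theta g\cdot r-\theta^2|g|^2/2}\big\rangle\approx e^{-\theta g\cdot\rho^\circ-\theta^2\eta^\circ/2}.\tag{B.9}$$

Both sides have mean one and bounded second moments. Their $L^1$ distance thus tends to zero and never exceeds two. By dominated convergence, (B.9) may be integrated against $\mu(dx_n)$ and against $\theta\,\mu(dx_n)$.

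The right side of (B.9) is the posterior weight in the scalar channel. Hence $e_n^j\approx\hat e^j$, where $\hat e^j$ is the scalar estimation error with input $X_n^j$, SNR $\eta_j^\circ$, and noise

$$\zeta_j=g\cdot\rho^{j\circ}\big/\sqrt{\eta_j^\circ}.$$

The first $n-1$ coordinates are reweighted by $\omega=\int e^{-\theta g\cdot r-\theta^2|g|^2/2}\mu(dx_n)$. Under $\mathbb E\langle\cdot\rangle$, the variable $g\cdot r/|g|$ is standard normal and independent of $(g,X_n)$. So $\omega$ has mean one and converges in law to a variable of mean one, which makes it uniformly integrable. By (B.9), $1/\langle\omega\rangle$ is tight. By (B.6), the last column changes each statistic in (B.3) by $o_P(1)$.

Given $\mathcal F$, the noises $\zeta_1,\zeta_2$ are standard normal with correlation $\varrho=\kappa^\circ/\sqrt{\eta_1^\circ\eta_2^\circ}$. Therefore

$$\mathbb E[(\hat e^j)^2\mid\mathcal F]=\operatorname{mmse}(\eta_j^\circ),\qquad\mathbb E[1_{S_n=a}\,\hat e^1\mid\mathcal F]=\pi(a)\beta_{\eta_1^\circ}(a).$$

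Repeat the test-function argument of Step 1, now using exchangeability of the columns in the original model. It gives $m_j\approx\operatorname{mmse}(\eta_j)$ and $u_a\approx\pi(a)\beta_{\eta_1}(a)$. Together with (B.8), this shows that the distance from $\eta_j$ to the solution set of (5) tends to zero in probability.

**Step 3: selecting the fixed point.** To finish (i), suppose that the minimizer $\eta^*$ is unique. Let $I_n(k',\gamma)$ be the information about $X$ in $k'$ ordinary measurements of $\sqrt\gamma X$, given their rows and $V$. It is concave in $k'$ by the chain rule, and in $\gamma$ by the I-MMSE relation.

Conditioning on $V$ changes this information by at most $I(X;V)=o(n)$. So Claim 1 gives

$$\frac1nI_n(\lfloor q'n\rfloor,\gamma)\to\min_\eta\Big\{i(\eta)+\frac{q'}2\varphi\Big(\frac\eta{q'\gamma}\Big)\Big\}.$$

By uniqueness, the limit has partial derivatives $\frac12\log(q/\eta^*)$ and $\frac12(q-\eta^*)$ at $(q,1)$. By concavity, the corresponding increments and derivatives at finite $n$ converge to these values.

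Both sides of (iii) have bounded second moments. For the left side, this follows from Jensen's inequality:

$$0\le-\log p(y\mid h,\mathcal D)-\log\sqrt{2\pi}\le\tfrac12\langle(y-h\cdot x)^2\rangle.\tag{B.10}$$

Hence $I_n(k+1,1)-I_n(k,1)=\frac12\mathbb E\log(1+m)+o(1)$. Also,

$$\partial_\gamma I_n(k,1)=\tfrac12\mathbb E|Ge|^2=\tfrac12(k-n\,\mathbb E\eta).$$

Using (B.8), we conclude that

$$\mathbb E\log\frac q{1+m}\to\log\eta^*,\qquad\mathbb E\frac q{1+m}\to\eta^*.$$

Thus $\mathbb E\varphi\big(q/((1+m)\eta^*)\big)\to0$, and so $\eta\approx\eta^*$.

**Step 4: decorrelation.** Gebelein's inequality [28] states that square-integrable functions of two jointly normal variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value.

Given $S_n$, the inputs $X_n^1$ and $X_n^2$ are independent. Average over them, apply Gebelein's inequality to $(\zeta_1,\zeta_2)$, and use Cauchy–Schwarz over $S_n$. This gives

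$$\big|\mathbb E[\hat e^1\hat e^2\mid\mathcal F]\big|\le b(\eta_1^\circ)b(\eta_2^\circ)+|\varrho|\sqrt{\operatorname{mmse}(\eta_1^\circ)\operatorname{mmse}(\eta_2^\circ)}.$$

By (i), (B.8) and $\operatorname{mmse}\le\sigma^2$, the right side is bounded and is at most

$$b_+^2+\frac{\sigma^2}{1+\sigma^2}|c|+o_P(1).$$

Let $\Phi_0(c)=\operatorname{sign}(c)\min\{(|c|-c_0)^+,1\}$. Then

$$\mathbb E[\Phi_0(c)\,c]=\mathbb E[\Phi_0(c^\circ)\,\hat e^1\hat e^2]+o(1)\le\mathbb E\Big[|\Phi_0(c)|\Big(b_+^2+\frac{\sigma^2|c|}{1+\sigma^2}\Big)\Big]+o(1).$$

Rearranging gives $\mathbb E[|\Phi_0(c)|(|c|-c_0)]\le o(1)$, which proves (ii). ∎

## Appendix C. Proof of Theorem 1(a)

Take $t=0$ in Appendix B. For a pattern $s$ and a matrix $H$, define

$$F(s,H)=-\mathbb E\Big[\log\int e^{-\frac12|W+H(X-x)|^2-\frac12|N+\sqrt\lambda(X-x)|^2}\mu^n(dx)\,\Big|\,S=s\Big]\ge0,$$

where the expectation is over $X,W,N,\lambda$. Up to a constant, this is the cross-entropy of $(Y,Z)$ under $s$, relative to its law under i.i.d. patterns. Entropy is at most cross-entropy, so for every $P$,

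$$I(P,H)\le I(X;Y,Z\mid\lambda)\le\sum_sP(s)F(s,H)-\frac{k+n}2.\tag{C.1}$$

The second inequality is an equality for $P=\pi^n$. Hence, for $S\sim\pi^n$,

$$\mathbb EF(S,G)=\frac{k+n}2+n\Psi(\pi)+o(n).$$

**Lemma 4 (a bound for all patterns).** There are type classes $T_n'$, with types tending to $\pi$, such that

$$\mathbb E\Big[\frac1n\max_{s\in T_n'}F(s,G)-\frac{k+n}{2n}-\Psi(\pi)-\sqrt{q\tau}-\frac\tau2\Big]^+\to0.$$

*Proof:* Put $d=X-x$, and define

$$M(s,H)=\mathbb E[\langle dd^T\rangle\mid s,H],\qquad R(s,H)=\mathbb E[\langle|r|^2\rangle\mid s,H].$$

For any matrix $\Delta$, Jensen's inequality and Cauchy–Schwarz give

$$\begin{aligned}F(s,H+\Delta)-F(s,H)&\le\mathbb E\big[\langle r\cdot\Delta d+\tfrac12|\Delta d|^2\rangle\mid s,H\big]\\&\le\sqrt{R\|M\|_F}\,\|\Delta\|_F+\tfrac12\|M\|_F\|\Delta\|_F^2.\end{aligned}\tag{C.2}$$

We next bound $R$ and $M$ at a typical pair $(S,G)$. Since $r$ is standard normal, $R/n\approx q$. Since $\langle dd^T\rangle=ee^T+\Sigma$ and the two copies are conditionally independent,

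$$\|M\|_F\le n\,\mathbb E[c^2\mid S,G]^{1/2}+\mathbb E\big[\|\Sigma\|_F\mid S,G\big].$$

The variables $c^2\le m_1m_2$ are uniformly integrable, because $|X|^2/n$ converges in $L^2$. Lemma 3(ii) and (B.4) therefore give $\|M\|_F\le nc_0+o_P(n)$.

Fix $\alpha>0$. Call a pair $(s,H)$ *good* if $|\pi_s-\pi|\le n^{-1/4}$ and

$$F(s,H)\le\mathbb EF(S,G)+\alpha n,\qquad R\le(q+\alpha)n,\qquad\|M\|_F\le(c_0+\alpha)n.$$

Since $F\ge0$ and $\mathbb EF=O(n)$, Markov's inequality shows that the condition on $F$ holds with probability bounded away from zero. The other conditions hold with probability tending to one. So for large $n$ there is a pattern $s'$ whose set $\mathcal G$ of good matrices has probability at least a constant $p_\alpha>0$. Let $T_n'$ be the type class of $s'$.

Put $L^2=2\mathcal H(\pi)+\alpha$. By Gaussian concentration [26], $G$ lies within Frobenius distance $L$ of $\mathcal G$, except with probability at most

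$$\exp\Big\{-\tfrac12\Big(L\sqrt n-\sqrt{2\log(1/p_\alpha)}\Big)^2\Big\}=e^{-n\mathcal H(\pi)-\alpha n/2+o(n)}.$$

Outside this event, (C.2) gives

$$F(s',G)\le\mathbb EF(S,G)+n\Big(\alpha+\sqrt{(q+\alpha)\tau_\alpha}+\frac{\tau_\alpha}2\Big),\qquad\tau_\alpha=(c_0+\alpha)L^2.$$

By permutation symmetry, the same tail bound holds for every $s\in T_n'$. Since $|T_n'|\le e^{n\mathcal H(\pi)+o(n)}$, the inequality holds for all these patterns simultaneously, with probability tending to one.

Jensen's inequality also gives $\max_sF(s,G)=O(n(1+\|G\|^2))$, so we may pass to expectations. Finally, let $\alpha\to0$ slowly enough, and note that $\tau_\alpha\to\tau$. ∎

Any law on $T_n$ can be coupled with a law on $T_n'$ at Hamming distance $o(n)$. Theorem 1(a) now follows from (A.3), (A.5), (C.1) and Lemma 4.

## Appendix D. Proof of Theorem 1(b)

We correlate the matrix with the pattern by tilting a small fraction of the rows. The conditional law of the pattern given the matrix will serve as the input law. Set

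$$\varepsilon=\frac1{1+\sigma^2}\min_{\eta\in\Lambda}\sum_a\pi(a)^2\beta_\eta(a)^2\in(0,1).$$

Let $\mathbb P_t$ be the law under which $S\sim\pi^n$, the first $t$ rows of $H$ are tilted, and the other $k-t$ rows are ordinary. The observations are $Y=HX+W$ and $(\lambda,Z)$.

Let $p_t$ be the density of $(H,Y,Z)$ given $\lambda$, relative to the law of $G$ times Lebesgue measure. Put $A_t=-\mathbb E_t\log p_t$. This equals $\mathsf h(Y,Z\mid H,\lambda)$ minus the divergence of the law of $H$ from that of $G$. Hence

$$A_t\le\mathsf h(Y,Z\mid H,\lambda)\quad\text{under }\mathbb P_t,\qquad\text{with equality at }t=0.\tag{D.1}$$

**Tilting one row.** Let $t=o(n)$. Write $(h,y)$ for row $t+1$ and its measurement, and $\mathcal D$ for the remaining data. The triple $(S,X,\mathcal D)$ has the same law under $\mathbb P_t$ and $\mathbb P_{t+1}$. Lemma 3 applies to it, with $k-t-1$ ordinary rows.

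Let $\ell=-\log p(y\mid h,\mathcal D)$, with the predictive density computed under $\mathbb P_t$. The density of $\mathcal D$ is a common factor of $p_t$ and $p_{t+1}$, so

$$A_{t+1}-A_t=\mathbb E_{t+1}\ell-\mathbb E_t\ell-\mathbb E_{t+1}\log\frac{p_{t+1}}{p_t}.$$

By data processing and (B.2), the subtracted divergence is at most $\varepsilon^2/4$.

The approximation of $\ell$ in Lemma 3(iii) holds in probability under $\mathbb P_t$. It also holds under $\mathbb P_{t+1}$, because the divergence of $\mathbb P_{t+1}$ from $\mathbb P_t$ is bounded. By (B.1) and (B.10), it holds in $L^1$ under both laws.

By (B.1), the conditional mean of $z^2$ given $(S,X,\mathcal D)$ is $1+m$ under $\mathbb P_t$ and $1+m+\varepsilon\sum_au_a^2$ under $\mathbb P_{t+1}$. Lemma 3(i) now gives

$$A_{t+1}-A_t\ge\frac\varepsilon2\,\mathbb E\frac{\sum_au_a^2}{1+m}-\frac{\varepsilon^2}4-o(1)\ge\frac{\varepsilon^2}4-o(1).\tag{D.2}$$

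**Tilting a fixed fraction.** There is an $\alpha\in(0,q)$ such that $A_{t+1}-A_t\ge\varepsilon^2/8$ for all large $n$ and all $t\le\alpha n$. Otherwise, a diagonal subsequence with $t/n\to0$ would contradict (D.2).

Take $t=\lfloor\alpha n\rfloor$ and sum the increments. The vector $Z$ carries only $O(\sqrt n)$ information about $X$, so (D.1) and Claim 1 give

$$\mathbb E_t\,I(P_{S|H},H)\ge n\Big(\Psi(\pi)+\frac{\alpha\varepsilon^2}8\Big)-o(n).$$

**Returning to the Gaussian matrix.** By construction, $H=G+\Delta$, where $G$ has the standard Gaussian law of Section II and $\mathbb E\|\Delta\|_F^2=t\varepsilon/n\le\alpha$. By (A.2), using the input law $P_{S|H}$ with $G$ instead of $H$ costs $O(\sqrt n)$ in expectation.

Next replace $S$ by a nearest element of $T_n$. This changes $o(n)$ letters on average, so by (A.3) and Cauchy–Schwarz it costs $o(n)$. For each realization we now have a law on $T_n$. Therefore

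$$\frac1n\mathbb E\max_{P\text{ on }T_n}I(P,G)\ge\Psi(\pi)+\frac{\alpha\varepsilon^2}8-o(1),$$

and (A.5) completes the proof. ∎

## Appendix E. Proof of Theorem 2 and of (8)

**Truncation.** Approximate the entries of $\sqrt nH$ in $L^2$ by bounded i.i.d. variables of zero mean and unit variance. By (A.2), the mean of the largest change in $I(P,H)/n$, over all $P$, can be made arbitrarily small.

With these entries fixed, clip the amplitudes to $[-B,B]$. Clipping preserves symmetry. By (A.1), its effect on $I(P,H)/n$ and on $\Psi$ is uniformly small when $B$ is large. We may therefore assume that both the entries and the amplitudes are bounded.

**One type.** Fix $\pi$. The bias vanishes, so Lemma 4 holds with $\tau=0$. For $K>0$, let

$$\psi(r)=K^2\big(\sqrt{1+r^2/K^2}-1\big)\le r^2/2.$$

Define $F_K$ as $F$, but with $\sum_l\psi\big((W+H(X-x))_l\big)$ in place of $\frac12|W+H(X-x)|^2$. Then $F_K\le F$.

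This replacement changes the test density in the cross-entropy bound. Thus (C.1) holds with $F_K$, at an additional cost of

$$k\log\Big(\frac1{\sqrt{2\pi}}\int e^{-\psi(r)}dr\Big).$$

The logarithm tends to zero as $K\to\infty$.

The first three derivatives of $\psi$ are bounded, so $F_K(s,\cdot)$ satisfies the hypothesis of Lemma 2. Apply that lemma to the zero function together with the functions

$$F_K(s,\cdot)-\frac{k+n}2-n\Psi(\pi),\qquad s\in T_n'.$$

Letting $n\to\infty$ and then $K\to\infty$, we obtain

$$\mathbb E\sup_{P\text{ on }T_n'}\big[n^{-1}I(P,H)-\Psi(\pi)\big]^+\to0.\tag{E.1}$$

**All types.** Choose a finite set $\pi^1,\dots,\pi^D$ that is $\alpha$-dense in total variation among the laws on $\mathcal A$. For large $n$, every pattern $s$ can be mapped into the class $T_n'$ of its nearest $\pi^l$ by changing at most $2\alpha n$ letters. By (A.3), this changes $I(P,H)/n$ by $O(\sqrt\alpha\|H\|)$.

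Conditioning on the index $l$ reduces the mutual information by at most $\log D$. Apply (E.1) to each conditional law, and let $\alpha\to0$. The continuity of $\Psi$ gives (7).

**Achievability.** For any $P$, with induced input law $P_X$,

$$I(P,H)=-\frac k2-\mathbb E\log\int e^{-\frac12|W+H(X-x)|^2}P_X(dx).$$

Its first three derivatives in $H_{li}$ are expectations of fixed polynomials in the variables $X_i-x_i$ and $r_l$ of at most three posterior samples. The former are bounded, and each $r_l$ is standard normal. By Hölder's inequality, the derivatives are bounded uniformly in $P$ and $H$.

For the Gaussian matrix, Claim 1 and (A.4) give $n^{-1}I(\pi^n,G)\to\Psi(\pi)$ in $L^1$. Lemma 2, applied to the two functions $\pm(I(\pi^n,\cdot)-n\Psi(\pi))$, transfers this to $H$. This completes the proof of Theorem 2.

**Proof of (8).** Apply Claim 1 with a Gaussian prior to the active columns of $G$. It gives $n^{-1}\mathbb EI(\delta_s,G)\to\mathcal I_2(p)$ whenever $p_s\to p>0$. By (A.3), the convergence is uniform over $p\in[0,1]$. Then (A.4) gives (8) for $G$.

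To pass to $H$, truncate as above and apply Lemma 2 to the $2^{n+1}$ functions $\pm(I(\delta_s,\cdot)-n\mathcal I_2(p_s))$. ∎
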